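# Covering a Funnel with Few Poses: Approximate Collision Checking for Serial Robots with Any Number of Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel-based planners accept a configuration only if a whole box of joint errors around it is collision-free. They test this by calling an ordinary collision checker at poses in the box. We ask how many poses are needed when each point of the robot may be misplaced by a fraction $\varepsilon$ of the distance it can move within the box. For a serial robot with revolute or prismatic joints, $O(\varepsilon^{-6}\log^8(1/\varepsilon))$ poses reproduce every placement of every link to this accuracy, whatever the number of joints, the geometry and the funnel. They can be computed from the kinematics with polynomially many real-number operations. In contrast, any sampling rule that ignores the nominal configuration needs exponentially many poses in the worst case. For branching robots and fixed $\varepsilon\le1/5$, the worst-case number lies between $2^{\Omega(\sigma)}$ and $2^{O(\sigma\log\sigma)}$, where $\sigma$ is the Strahler number of the kinematic tree. The results are theoretical, and the constants are large.

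## I. Introduction

Sampling-based motion planners see their environment through a checker that reports whether a given configuration collides [1]. A robot with uncertain dynamics leaves its planned path, so checking the path alone does not make it safe. The KDF framework of Verginis, Dimarogonas and Kavraki [2] addresses this with a model-free funnel controller that confines the joint errors to a prescribed box. The planner then works in the *extended free space*, the set of configurations whose whole box is collision-free. For manipulators, membership is tested by drawing poses uniformly from the box, 10 or 50 in the reported experiments. It is argued in [2] that sufficiently many poses will do when the obstacles are fat, but no number is derived.

In this paper we ask how many poses are needed if they may be chosen. For a robot with $n$ joints the box has dimension $n$, which suggests exponential growth. Each link has only six degrees of freedom, however, so giving each link its own poses reduces the growth to linear. We show that for a serial robot there need be no growth at all. At a fixed relative accuracy, a bounded list of poses serves all links at once.

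Most methods for certifying a region of configurations use more than a yes-or-no checker. They rely on distance queries [3], [4], outer envelopes of the individual links [5], [6], or sum-of-squares certificates for explicitly described obstacles [7], [8]. The closest follow-up to KDF, by Wullt *et al.* [9], identifies the sampling test as the computational bottleneck and replaces it, for six-joint arms, by a learned distance function. We keep the yes-or-no checker and bound the number of calls to it.

Sampling has also been studied in reachability analysis. Lew *et al.* [10] pad the convex hull of sampled outputs to obtain outer approximations. Their sample bound involves a covering number of the boundary of the input set, which for a box is exponential in the dimension. Liu *et al.* [11] give upper and lower bounds for estimating a reachable set at one time from independent samples. Our problem is simultaneous: the same poses must approximate $n$ sets, one per link, whose sizes and shapes can differ without bound. We know of no earlier bound for it that is independent of $n$. Our results are the following.

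1. A serial robot needs at most $O(\log^8(1/\varepsilon))$ times as many poses as its hardest link needs alone. One link needs $O(\varepsilon^{-6})$.
2. Uniform sampling, like every rule that ignores the nominal configuration, can need $\frac12e^{n/16}$ poses to detect a deep collision with a single ball.
3. For branching robots, the worst-case cost is governed by the Strahler number. Covering all *relative* link placements of a serial robot, as self-collision checking requires, takes $\Theta(\log n)$ poses in the worst case for fixed $\varepsilon$.
4. Consider a linear time-varying system in $\mathbb R^d$ with a compact convex input set. A number of trajectories depending only on $d$ and $\varepsilon$ forms a relative $\varepsilon$-net of its reachable set at every time $t\ge0$.

Several ingredients are borrowed. Measuring error relative to the extent in each direction follows the theory of $\varepsilon$-kernels [12]. Our "teams" adapt the packing proof that an isometry of a compact metric space into itself is onto [13]. The recursion of bounded depth is in the spirit of factorization forests [14], and the list trimming in Appendix B is the standard device of approximation schemes for subset sum [15].

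## II. Problem Formulation

Consider a robot whose links $1,\dots,n$ form a rooted tree. Joint $j$ is revolute or prismatic and attaches link $j$ to its parent, or to a fixed base if $j$ is the root. The robot is *serial* if the tree is the path $1,\dots,n$.

Fix a nominal configuration $z$, at which link $i$ occupies a compact set $\mathcal L_i\subset\mathbb R^3$. The funnel restricts the *offset* $\theta$ from $z$ to the box
$$\Theta=[-a_1,a_1]\times\dots\times[-a_n,a_n].$$
This is the closure of the box in [2], with $a_j=\bar\rho_j$ for a Euclidean funnel bound and $a_j=\arccos(1-\bar\rho_j)$ for a chordal one. For revolute joints we take $a_j\le\pi$.

Let $T_j(\theta_j)$ be the rotation about, or translation along, the axis of joint $j$ as located at $z$. Link $i$ is displaced by the product $g_i(\theta)$ of these motions along its path from the root [16]. For a serial robot,
$$g_i(\theta)=T_1(\theta_1)\cdots T_i(\theta_i).$$
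The configuration $z$ lies in the extended free space if no set $g_i(\theta)\mathcal L_i$ with $\theta\in\Theta$ meets the obstacle set $\mathcal O$.

A point moving on an arc can graze a ball between two samples, so finitely many poses cannot decide this exactly. We measure the necessary slack against the *excursion*
$$D_i(p)=\max_{\theta\in\Theta}|g_i(\theta)p-p|,\qquad p\in\mathbb R^3.$$
A point that barely moves, such as one near the base, must therefore be resolved more finely than the tip.

**Definition 1.** A set $S\subset\Theta$ is an *$\varepsilon$-cover of link $i$* if for every $\theta\in\Theta$ there is $\theta'\in S$ with
$$|g_i(\theta)p-g_i(\theta')p|\le\varepsilon D_i(p)\quad\text{for all }p\in\mathbb R^3.\tag{1}$$
It is an *$\varepsilon$-cover* if it covers every link. The least sizes of such sets are $N_i(\varepsilon)$ and $N(\varepsilon)$, respectively.

**Definition 2.** There is an *$\varepsilon$-deep collision* if $\mathcal O$ contains the closed ball $\mathbb B(g_i(\theta)p,\varepsilon D_i(p))$ for some $i$, $\theta\in\Theta$ and $p\in\mathcal L_i$. An *$\varepsilon$-test with $m$ checks* is a random list of $m$ offsets in $\Theta$, chosen without knowledge of $\mathcal O$. Whenever there is an $\varepsilon$-deep collision, the list must contain a colliding offset with probability at least $1/2$.

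Every $\varepsilon$-cover is an $\varepsilon$-test that never fails. Choosing the offsets adaptively gains nothing, since all answers before the first collision are the same.

**Problem 1.** Determine how the least sizes of covers and tests depend on the robot, and construct small covers.

Throughout, $\varepsilon\in(0,1/2]$ and $\ell=\log_2(1/\varepsilon)$.

## III. Main Results

We proceed in two layers. Section III-A develops an algorithm that merges many trajectories of a discrete-time system into a few. Section III-B applies it to a serial robot, with the joint index playing the role of time. Sections III-C and III-D give extensions.

### A. Merging Trajectories

Consider the system
$$X_t=Q_tX_{t-1}+Z_t,\qquad X_0=0,\qquad t=1,\dots,n,\tag{2}$$
with state $X_t\in\mathbb R^{r\times d}$. The *letter* $(Q_t,Z_t)$ is chosen from a nonempty set $K_t$, and every $Q_t$ is orthogonal. A *word* $\gamma\in K_1\times\dots\times K_n$ produces states $X_t(\gamma)$. We write $R_t$ for the set of all states reachable at time $t$.

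**Assumption 1.** We are given seminorms $h_1\le\dots\le h_n$ on $\mathbb R^d$ such that $|Xw|\le h_t(w)$ for all $X\in R_t$ and $w\in\mathbb R^d$.

For a subspace $V\subset\mathbb R^d$, let $\|X\|_{t,V}$ be the least $\lambda\ge0$ such that $|Xw|\le\lambda h_t(w)$ on $V$. This is a seminorm on the span of $R_t$. It is at most $1$ on $R_t$ and does not increase with $t$.

For $E\subset R_t$, let $P_{t,V}(E,\delta)$ be the largest size of a subset of $E$ whose pairwise distances exceed $\delta$. We omit $V$ when $V=\mathbb R^d$. Comparing volumes of balls gives, for $\lambda\ge1$,
$$P_{t,V}(E,\delta)\le(1+2/\delta)^{rd},\qquad P_{t,V}(E,\delta/\lambda)\le(1+2\lambda)^{rd}P_{t,V}(E,\delta).\tag{3}$$

A *request* is a pair $(t,\gamma)$ of a time and a word. A word $\mu$ *serves it on $V$ within $\varepsilon$* if $\|X_t(\gamma)-X_t(\mu)\|_{t,V}\le\varepsilon$. We want few words that together serve a given finite set of requests.

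The basic property of (2) is the following. If $\gamma$ and $\mu$ have the same letters at times $s+1,\dots,t$, then
$$|(X_t(\gamma)-X_t(\mu))w|=|(X_s(\gamma)-X_s(\mu))w|\quad\text{for all }w.\tag{4}$$
If all $h_t$ were equal, this would settle the matter. One would keep a *team* of words that use common letters from the moment they join, and admit a new word only when a request is far from all members. The team would stay separated, so a packing number would bound its size.

The difficulty is that $h_t$ can grow without bound, at different rates in directions that change with $t$. We therefore treat one direction at a time. Call an interval $J=\{s,\dots,s'\}$ *slow for $V$* if some nonzero $v\in V$ satisfies
$$h_{s'}(v)\le2h_s(v).$$
One-point intervals are slow when $V\ne\{0\}$. For a slow interval, fix such a $v$ and a linear functional $\varphi$ on $V$ with
$$\varphi(v)=1,\qquad|\varphi(w)|\,h_s(v)\le h_s(w)\quad\text{for all }w\in V.\tag{5}$$
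The Hahn–Banach theorem provides $\varphi$ if $h_s(v)>0$, and otherwise any $\varphi$ with $\varphi(v)=1$ will do. Put $V'=\ker\varphi$ and $\delta=\varepsilon/16$. Two states $X,X'$ at a time in $J$ are *apart* if
$$|(X-X')v|>2\delta h_s(v).$$

On each slow interval, Algorithm 1 first solves the problem on $V'$. It then attaches to each resulting *leader* a team that resolves the direction $v$.

The algorithm also reuses words across the successive slow intervals $J_1,J_2,\dots$. Let $L=\lceil\log_2(4/\varepsilon)\rceil$. Define the windows $W_j=\{1,\dots,\max J_j\}$ for $j\le L+1$, and $W_j=J_{j-L}\cup\dots\cup J_j$ otherwise. Windows whose indices are congruent modulo $L+1$ are disjoint.

**Algorithm 1:** $\mathsf{Merge}(V,I,\Gamma,\varepsilon)$, for a finite set $\Gamma$ of requests with times in the interval $I$.

```
 1  if Γ is empty, return no word
 2  if V = {0}, return one arbitrary word
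 3  cut I, from the left, into maximal slow intervals J_1, J_2, ...
 4  for each J_j, with its v and V':
 5    Γ_0 ← the requests of Γ with times in J_j
 6    for b = 0, 1, ... while Γ_b is not empty:
 7      Λ_b ← Merge(V', J_j, Γ_b, δ)
 8      give each leader in Λ_b an empty team;  Γ_(b+1) ← ∅
 9      for (t,γ) in Γ_b, in order of increasing t:
10        ν ← the leader assigned to (t,γ) by line 7
11        if X_t(γ) is apart from X_t(μ) for every μ in the team of ν:
12          if the team has fewer than 2^(b+1) words:
13            add the word (γ_1,...,γ_t, ν_(t+1),...,ν_n) to the team
14          else add (t,γ) to Γ_(b+1)
15    list the words of all teams formed for J_j as μ[j,1], μ[j,2], ...
16  pad the lists with arbitrary words to the length M of the longest
17  for c = 0,...,L and α = 1,...,M:
18    output a word equal to μ[j,α] on W_j for every j ≡ c mod (L+1)
```

A request that is not passed on in line 14 is assigned to a member of the team of $\nu$ from which it is not apart. It is then assigned to the output word that copies this member.

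**Theorem 1.** *Under Assumption 1, for every finite set $\Gamma$ of requests, $\mathsf{Merge}(\mathbb R^d,\{1,\dots,n\},\Gamma,\varepsilon)$ returns at most*
$$C_{r,d}\,\ell^{2d}\max_tP_t(R_t,\varepsilon)$$
*words, and each request is served on $\mathbb R^d$ within $\varepsilon$ by its assigned word. The constant depends only on $r$ and $d$.*

*Proof.* See Appendix A. ∎

### B. Serial Robots

The inverse displacements $g_t(\theta)^{-1}$ of a serial robot obey a system of the form (2), with $r=3$ and $d=4$. This leads to our answer to Problem 1.

**Theorem 2.** *There is an absolute constant $C$ such that, for every serial robot, nominal configuration and funnel,*
$$\max_iN_i(\varepsilon)\le N(\varepsilon)\le C\ell^8\max_iN_i(\varepsilon),\qquad N_i(\varepsilon)\le(15/\varepsilon)^6.$$
*A cover meeting the upper bound can be computed with a number of real operations (arithmetic, comparisons, sines and cosines) polynomial in $n$ and $1/\varepsilon$.*

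*Proof.* See Appendix B. ∎

We write $m_0(\varepsilon)=O(\varepsilon^{-6}\ell^8)$ for the resulting bound on $N(\varepsilon)$.

**Remark 1 (The exponent).** The exponent 6 is optimal for covers. Applying (1) at four affinely independent points confines $g_i(\theta)$ to a set of Haar measure $O(\varepsilon^6)$. Hence $N_i(\varepsilon)=\Omega(\varepsilon^{-6})$ for any fixed robot and funnel in which the displacements of link $i$ have nonempty interior in $SE(3)$. We do not claim that 6 is optimal for tests.

**Remark 2 (Use in a planner).** Pad link $i$ to $\bigcup_{p\in\mathcal L_i}\mathbb B(p,\varepsilon D_i(p))$. If the padded robot is collision-free at every pose of an $\varepsilon$-cover, then (1) shows that $z$ lies in the extended free space. No fatness of the obstacles is needed. Conversely, this check passes whenever $z$ lies in the extended free space of the padded robot. To check an edge from $y$ to $z$, cut it into $q$ equal pieces and use half-widths $a_j+|y_j-z_j|/(2q)$ at their midpoints, capped at $\pi$ for revolute joints.

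### C. Branching Robots and Self-Collisions

Both extensions rest on combining covers of consecutive parts of a chain.

**Lemma 1.** *Cut a chain of joints with excursion $D$ into $q$ consecutive segments, and let $D^{(j)}$ be the excursion of segment $j$ alone. Let $f_j,f'_j$ be admissible displacements of segment $j$ with $|f_ju-f'_ju|\le\delta D^{(j)}(u)$ for all $u$. Then, for all $p$,*
$$|f_1\cdots f_qp-f'_1\cdots f'_qp|\le2q\delta D(p).$$

*Proof.* Put $u_j=f_{j+1}\cdots f_qp$. Replacing the factors one at a time from the left bounds the error by $\sum_j|f_ju_j-f'_ju_j|$. For every admissible displacement $f$ of segment $j$, both $fu_j$ and $u_j$ are positions of $p$ under admissible offsets of the chain. Hence $D^{(j)}(u_j)\le2D(p)$. ∎

Give each leaf of the kinematic tree order 1. Give any other link the largest order among its children, plus one if at least two children attain it. The *Strahler number* $\sigma$ is the order of the root. It is 1 for a serial robot and 2 for a centipede with any number of unbranched legs.

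For a serial robot, call $S$ a *pair $\varepsilon$-cover* if, for all $0\le i<j\le n$, it covers the relative displacement $T_{i+1}\cdots T_j$ in the sense of (1), using the excursion of that subchain.

**Theorem 3.** *(a) Every robot with Strahler number $\sigma$ has $N(\varepsilon)\le m_0(\varepsilon/(2\sigma))^\sigma$.*

*(b) Every serial robot has a pair $\varepsilon$-cover of size at most $(1+\log_2n)\,m_0(\varepsilon/12)^2$.*

*Proof.* (a) A link has at most one child of its own order, so the tree splits into maximal paths of constant order. Regard each path as a serial robot and number the elements of an $\varepsilon/(2\sigma)$-cover of it. Repeat elements so that all these lists have the same length. For each index vector $(\alpha_1,\dots,\alpha_\sigma)$, form the offset that gives every path of order $s$ its element number $\alpha_s$.

The route from the root to any link consists of initial segments of such paths, and their orders are distinct. These segments can therefore be approximated independently, and Lemma 1 applies with $q\le\sigma$.

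(b) Fix $b\le\log_2n$. For each odd multiple $c\le n$ of $2^b$, take $\varepsilon/12$-covers of two chains. The first is the reversed chain $T_c^{-1},\dots,T_{c-2^b+1}^{-1}$. The second is $T_{c+1},\dots,T_{\min(c+2^b-1,n)}$, which may be empty. All these chains use disjoint joints. For each pair $(\alpha_1,\alpha_2)$, give every reversed chain its element $\alpha_1$, every forward chain its element $\alpha_2$, and the other joints offset zero.

Given $i<j$, let $c$ be the integer in $(i,j]$ divisible by the highest power $2^b$. Then $c-2^b\le i$ and $j<c+2^b$. Inversion loses at most a factor 3 in (1), by Step 1 of Appendix B. So $T_{i+1}\cdots T_c$ and $T_{c+1}\cdots T_j$ are approximated independently within $\varepsilon/4$, and Lemma 1 applies with $q=2$. ∎

### D. Reachable Sets of Linear Systems

Consider $\dot x=A(t)x+B(t)u$ with $x(0)=x_0\in\mathbb R^d$. Let $A$ and $B$ be locally integrable, and let $u$ be measurable with values in a nonempty compact convex set $U$ of any finite dimension. Write $\mathcal R(t)$ for the reachable set, which is compact and convex.

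**Theorem 4.** *There are $m\le C_d\,\varepsilon^{-d}\ell^{2d}$ trajectories $x^1,\dots,x^m$, with $C_d$ depending only on $d$, such that*
$$\mathcal R(t)\subset\bigcup_{\alpha=1}^m\Big(x^\alpha(t)+\varepsilon\big(\mathcal R(t)-\mathcal R(t)\big)\Big)\quad\text{for all }t\ge0.\tag{6}$$

*Proof.* Subtract the trajectory of a constant input and multiply by the inverse fundamental matrix. This preserves (6), so we may assume $A=0$, $x_0=0$ and $0\in U$. The sets $\mathcal R(t)$ then contain 0 and increase.

For times $t_1<\dots<t_n$, the rows $x(t_j)^\top$ obey (2) with $r=1$ and $Q_j=1$. The support functions $h_j$ of $\mathcal R(t_j)-\mathcal R(t_j)$ satisfy Assumption 1. Apply Theorem 1, with accuracy $\varepsilon/2$, to finite $\varepsilon/2$-nets of the sets $R_j$. By (3), this gives (6) at these times, with $m$ as stated and independent of the times.

The set of $m$-tuples of inputs is weak-$*$ compact in $L^\infty$, and each $x(t)$ is a weak-$*$ continuous function of the input. Hence the tuples satisfying (6) at one given time form a closed set. These closed sets have the finite intersection property, so they have a common point. ∎

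By volume comparison, $\Omega(\varepsilon^{-d})$ trajectories are already needed at a single time at which $\mathcal R(t)$ has interior.

## IV. Lower Bounds

The robots in this section have revolute joints with vertical axes, and we identify the horizontal plane with $\mathbb C$.

We use the Azuma–Hoeffding inequality [17] in the following form. A martingale that starts at 0 and has $H$ increments of modulus at most $\kappa$ ends at $H\kappa/2$ or more with probability at most $e^{-H/8}$. If every fixed offset collides with probability at most $e^{-H/8}$ on a random instance, a union bound shows that a list valid for all instances needs at least $\frac12e^{H/8}$ entries.

### A. Sampling That Ignores the Configuration

**Proposition 1.** *For every even $n$ and every $a\in(0,\pi)$, there is a serial robot with $n$ revolute joints and all $a_j=a$ with the following property. A random list of offsets whose law does not depend on $z$, and which is a $1/2$-test at every $z$, has at least $\frac12e^{n/16}$ entries.*

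*Proof.* Take horizontal unit links at heights $1,\dots,n$, and mount a vertical rod of length $n$ on the free end of the last one. Let $H=n/2$. For $\omega\in\{\pm1\}^H$, let $z_\omega$ point link $2j-1$ along $\omega_j$ and link $2j$ along $-\omega_j$. With $\phi_j=\theta_1+\dots+\theta_j$, the horizontal position of the rod is
$$\zeta=\sum_{j=1}^H\omega_j\big(e^{\mathrm i\phi_{2j-1}}-e^{\mathrm i\phi_{2j}}\big).$$
Each term has modulus at most $\kappa=2\sin(a/2)$. The choice $\phi_{2j-1}=-\phi_{2j}=\omega_ja/2$ is admissible and gives $\zeta=\mathrm iH\kappa$. So the rod has excursion $H\kappa$.

Let $\mathcal O$ be the ball of radius $H\kappa/2$ centered over $\mathrm iH\kappa$ at the height of the top of the rod. Every $z_\omega$ has a $1/2$-deep collision. Only the rod can meet $\mathcal O$, and only if $\operatorname{Im}\zeta\ge H\kappa/2$. For fixed $\theta$ and uniform $\omega$, this has probability at most $e^{-H/8}$. ∎

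### B. Branching Robots

**Proposition 2.** *Every rooted tree with Strahler number $\sigma$ carries a robot with revolute joints, a configuration and a funnel for which every $1/5$-test needs at least $\frac12e^{(\sigma-1)/8}$ checks.*

*Proof.* We may assume $H=\sigma-1\ge1$. A link of order $s+1$ has two descendants of order $s$, neither descending from the other. We can therefore mark links $v_\omega$, indexed by sign strings of length at most $H$, so that $v_{\omega+}$ and $v_{\omega-}$ are incomparable descendants of $v_\omega$. Put
$$c_\omega=\sum_{j=1}^{|\omega|}\omega_j11^{1-j}.$$
If $|\omega|=j<H$, put the axis of joint $v_\omega$ at $c_\omega$ and give it half-width $11^j\eta$. Give all other joints arbitrary vertical axes and half-width $\eta^2$. If $|\omega|=H$, let link $v_\omega$ end in a vertical rod over $c_\omega$ that reaches height 2. The rest of the robot stays below height 1.

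Let $x_\omega\in[-1,1]$ be the offset of joint $v_\omega$ divided by its half-width, and let $\omega|j$ be the prefix of $\omega$ of length $j$. For $|\omega|=H$, put
$$Y_\omega=\sum_{j=0}^{H-1}x_{\omega|j}\,\omega_{j+1}.$$
The horizontal displacement of rod $\omega$ is
$$\zeta_\omega=\mathrm i\eta\sum_{j=0}^{H-1}x_{\omega|j}\,11^j(c_\omega-c_{\omega|j})+O(\eta^2).$$
Since $|11^j(c_\omega-c_{\omega|j})-\omega_{j+1}|\le1/10$, for small $\eta$ we have $|\zeta_\omega-\mathrm i\eta Y_\omega|\le\eta H/8$ throughout $\Theta$. In particular, the excursion of the rod is at most $9\eta H/8$.

Choose an offset with $Y_\omega=H$. Let $\mathcal O_\omega$ be the ball of radius $9\eta H/40$ about the resulting position of the top of rod $\omega$. This is a $1/5$-deep collision. The rods stand over distinct points, so for small $\eta$ only rod $\omega$ can meet $\mathcal O_\omega$. Any colliding offset therefore has
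$$H-Y_\omega\le\tfrac9{40}H+\tfrac28H<\tfrac12H.$$
For a fixed offset and uniform $\omega$, the partial sums of $Y_\omega$ form a martingale with increments of modulus at most 1. So the offset collides with probability at most $e^{-H/8}$. ∎

**Remark 3 (Looking ahead is necessary).** Suppose a deterministic rule produced $1/5$-covers of a fixed size for all serial robots while choosing the offsets of joint $j$ from the data of joints $1,\dots,j$ only. Applied along every branch, it would give covers of that size for all trees. This contradicts Proposition 2.

### C. Self-Collisions

**Proposition 3.** *Let a serial robot have $n$ revolute joints with vertical axes and all $a_j\ge a>0$. Every pair $1/2$-cover has more than $\log_6(n/\lceil\pi/a\rceil)$ elements.*

*Proof.* Let $q=\lceil\pi/a\rceil$, and suppose that $|S|=m$ with $6^m\le n/q$. Divide the circle into six equal half-open arcs. Among the links $0,q,2q,\dots$, where 0 is the base, two links $i<j$ have their rotation angles in the same arc for each offset in $S$. Their relative rotation is thus smaller than $\pi/3$ on $S$, whereas a relative rotation of $\pi$ is admissible. At a large distance $\varrho$ from the axes, the error is at least $\sqrt3\varrho-O(1)$ and the excursion is at most $2\varrho+O(1)$. This violates (1). ∎

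## V. Conclusion

At a fixed relative accuracy, checking the funnel box of a serial robot against obstacles takes a bounded number of ordinary collision checks. The poses must be adapted to the configuration, and the bound fails for trees of growing Strahler number. Our constants are far too large to suggest a speed-up for a six-joint arm, and we report no experiments. It remains open whether the logarithmic factors in Theorem 2 can be removed, what the best exponent for tests is, and whether $2^{O(\sigma)}$ poses suffice for trees at fixed accuracy.

## Appendix A: Proof of Theorem 1

Call sets $E_t\subset R_t$, $t\in I$, *invariant* if every letter in $K_{t+1}$ maps $E_t$ into $E_{t+1}$ whenever $t,t+1\in I$. We prove the following claim by induction on $k=\dim V$. All constants depend only on $r$ and $d$.

*Claim.* Let $(E_t)$ be invariant, let $X_t(\gamma)\in E_t$ for all $(t,\gamma)\in\Gamma$, and put $\Pi=\max_{t\in I}P_{t,V}(E_t,\varepsilon)$. Then $\mathsf{Merge}(V,I,\Gamma,\varepsilon)$ terminates, serves $\Gamma$ on $V$ within $\varepsilon$, and returns $O(\ell^{2k}\Pi)$ words.

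The theorem is the case $E_t=R_t$. For $k=0$ all distances vanish, and $\Pi=1$ if $\Gamma$ is nonempty. Now let $k\ge1$. In Steps 1–3 we fix one slow interval $J$, with first time $s$, and all times lie in $J$.

*Step 1: Splitting off the slow direction.* Write $w\in V$ as $\varphi(w)v+w'$ with $w'\in V'$. By slowness and (5),
$$h_t(w')\le h_t(w)+2|\varphi(w)|h_s(v)\le3h_t(w).$$
Suppose that $X,X'$ are not apart and $\|X-X'\|_{t,V'}\le2\delta$. Then
$$|(X-X')w|\le2\delta|\varphi(w)|h_s(v)+2\delta h_t(w')\le8\delta h_t(w)=\tfrac\varepsilon2h_t(w).\tag{7}$$
If instead $X,X'$ are apart, then $\|X-X'\|_{t,V}>\delta$, because $h_t(v)\le2h_s(v)$.

*Step 2: States that need large teams.* Let $E^b_t$ consist of those $X\in E_t$ for which $E_t$ contains $2^b$ pairwise apart states within distance $2\delta$ of $X$ in $\|\cdot\|_{t,V'}$. Call these states *witnesses*. Clearly $E^0_t=E_t$. The family $(E^b_t)_{t\in J}$ is invariant: apply the same letter to $X$ and its witnesses, and use (4) and $h_t\le h_{t+1}$.

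Take points of $E^b_t$ whose pairwise distances in $\|\cdot\|_{t,V'}$ exceed $5\delta$. Witnesses of different points are at distance more than $\delta$ in this seminorm, hence also in $\|\cdot\|_{t,V}$. Witnesses of the same point are at distance more than $\delta$ in $\|\cdot\|_{t,V}$ by Step 1. Therefore
$$2^bP_{t,V'}(E^b_t,5\delta)\le P_{t,V}(E_t,\delta).$$
By (3), $E^b_t$ is empty once $2^b>(1+2/\delta)^{rd}$, and
$$P_{t,V'}(E^b_t,\delta)=O(2^{-b}\Pi).\tag{8}$$

*Step 3: The teams.* We show by induction on $b$ that $X_t(\gamma)\in E^b_t$ for all $(t,\gamma)\in\Gamma_b$. This is clear for $b=0$. Assume it for $b$. By the claim for $V'$ and (8), the leaders serve $\Gamma_b$ on $V'$ within $\delta$, and
$$|\Lambda_b|=O(\ell^{2k-2}2^{-b}\Pi).$$
When a request with time $t$ is examined, the time-$t$ states of the members of a team have three properties.

- They lie in $E_t$. Each member had the state of a request when it joined, and $(E_t)$ is invariant.
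- They are within $\delta$ of the leader in $\|\cdot\|_{t,V'}$. This held on joining, and it persists by (4) because members copy the leader afterwards.
- They are pairwise apart. This held when the later of two members joined, and it persists by (4) because the threshold does not depend on $t$.

A request passed on in line 14 therefore has $2^{b+1}$ witnesses, which completes the induction on $b$. A request that is not passed on is served on $V$ within $\varepsilon/2$ by its assigned member, by (7).

By Step 2, the loop over $b$ stops after $O(\ell)$ rounds. So every request with time in $J$ is served, and the list in line 15 has length at most
$$\sum_b2^{b+1}|\Lambda_b|=O(\ell^{2k-1}\Pi).$$

*Step 4: Reuse.* Let $s_j=\min J_j$. By maximality, $J_j\cup\{s_{j+1}\}$ is not slow. Hence $h_{s_{j+1}}\ge2h_{s_j}$ on all of $V$.

Let $t\in J_j$, and let the output word $\hat\mu$ copy the team member $\mu$ on $W_j$. If $j\le L+1$, their states at time $t$ coincide. Otherwise, apply (4) from time $s_{j-L}$. With Assumption 1, this gives for $w\in V$
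$$|(X_t(\hat\mu)-X_t(\mu))w|\le2h_{s_{j-L}}(w)\le2^{1-L}h_t(w)\le\tfrac\varepsilon2h_t(w).$$
Thus every request is served within $\varepsilon$. The output has $(L+1)M=O(\ell^{2k}\Pi)$ words. ∎

## Appendix B: Proof of Theorem 2

The inequality $\max_iN_i(\varepsilon)\le N(\varepsilon)$ is immediate.

*Step 1: The matrix system.* Define the $3\times4$ matrix $X_t(\theta)$ by
$$X_t(\theta)(p,1)=g_t(\theta)^{-1}p-p.$$
Since $g_t^{-1}=T_t^{-1}g_{t-1}^{-1}$, these matrices obey (2). Here $Q_t$ is the rotation part of $T_t(\theta_t)^{-1}$ and $Z_t(p,1)=T_t(\theta_t)^{-1}p-p$. Words correspond to offsets.

Put $h_t(w)=\max_\theta|X_t(\theta)w|$. Because $\theta_t=0$ is admissible, $R_{t-1}\subset R_t$, so Assumption 1 holds. Also $h_t(p,1)=D_t(p)$. Multiples of the vectors $(p,1)$ are dense in $\mathbb R^4$. Hence $\|X_t(\theta)-X_t(\theta')\|_t$ is the least constant for which (1) holds with both displacements inverted.

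Inversion changes this constant by at most a factor 3, in either direction. To see this, write $g=g_t(\theta)$ and $g'=g_t(\theta')$. The function $D_t$ is 2-Lipschitz, so $D_t(g^{\pm1}p)\le3D_t(p)$. Moreover,
$$|gp-g'p|=|g^{-1}q-g'^{-1}q|\quad\text{for }q=gp,$$
and the same identity holds with $g,g'$ replaced by their inverses.

An $\varepsilon$-cover of link $t$ therefore gives a $3\varepsilon$-net of $R_t$, and so
$$P_t(R_t,6\varepsilon)\le N_t(\varepsilon).\tag{9}$$

*Step 2: One link.* Each $g_t(\theta)$ is a screw motion $e^\xi$ with rotation angle at most $\pi$, where the twist $\xi$ lies in a six-dimensional space [16]. Write $\xi p$ for the velocity of $p$. Let $\|\xi\|$ be the least $\lambda$ with $|\xi p|\le\lambda D_t(p)$ for all $p$.

The helix $e^{s\xi}p$, $0\le s\le1$, has length $|\xi p|$, which is at most $\pi/2$ times its chord. Hence $\|\xi\|\le\pi/2$ and $D_t(e^{s\xi}p)\le(1+\pi)D_t(p)$. For two such twists, differentiating $e^{(1-s)\xi'}e^{s\xi}p$ in $s$ gives
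$$|e^\xi p-e^{\xi'}p|\le\int_0^1|(\xi-\xi')e^{s\xi}p|\,ds\le(1+\pi)\|\xi-\xi'\|D_t(p).$$
A maximal $\varepsilon/(1+\pi)$-separated set of these twists thus yields an $\varepsilon$-cover of link $t$. By volume comparison,
$$N_t(\varepsilon)\le\big(1+\pi(1+\pi)/\varepsilon\big)^6\le(15/\varepsilon)^6.$$

*Step 3: Finite data.* Let $\eta=\varepsilon/(24n)$. In $[-a_t,a_t]$ take a grid of $O(1/\eta)$ values such that every $\theta_t$ is within $\eta a_t/2$ of a grid value $\theta'_t$. For either type of joint and every point $q$,
$$|T_t(\theta_t)^{-1}q-T_t(\theta'_t)^{-1}q|\le\eta\,|T_t(a_t)^{-1}q-q|.$$
For a revolute joint this uses $2\sin(a_t/2)\ge a_t/2$. If $q=g_{t-1}(\theta)^{-1}p$, the right side is at most $2\eta D_t(p)$. So rounding the last letter moves a state by at most $2\eta$ in $\|\cdot\|_t$.

Starting from $F_0=\{0\}$, let $F'_t$ consist of the successors of $F_{t-1}$ under grid letters. Put
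$$\hat h_t(w)=\max\{|Xw|_\infty:X\in F'_1\cup\dots\cup F'_t\}\le h_t(w).$$
Let $F_t$ be a maximal $\eta$-separated subset of $F'_t$ for the norm given by the least $\lambda$ with $|Xw|_\infty\le\lambda\hat h_t(w)$ for all $w$. Store with each element a word that reaches it. Then $|F_t|\le(1+2/\eta)^{12}$, and every element of $F'_t$ is within $\sqrt3\eta$ of $F_t$ in $\|\cdot\|_t$.

By (4) and induction, every state in $R_t$ is within $4t\eta\le\varepsilon/6$ of $F_t$. In particular $h_t\le\sqrt3\,\hat h_t+h_t/12$, which gives
$$h_t\le2\hat h_t\le2h_t.\tag{10}$$

*Step 4: Merging.* The seminorms $2\hat h_t$ are nondecreasing in $t$, so they satisfy Assumption 1 by (10). Run Algorithm 1 with these seminorms, accuracy $\varepsilon/12$, and one request for each element of each $F_t$.

By (10), every state in $R_t$ is within $\varepsilon/6+\varepsilon/6$ of the state of an output word in $\|\cdot\|_t$. By Step 1, the output is an $\varepsilon$-cover. By Theorem 1, (10), (3) and (9), its size is
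$$O\big(\ell^8\max_tP_t(R_t,\varepsilon/12)\big)=O\big(\ell^8\max_tN_t(\varepsilon)\big).$$

*Step 5: Operation count.* Each $\hat h_t$ is the maximum of a symmetric family of polynomially many linear forms on $\mathbb R^4$. The distances in Step 3 are found by maximizing linear forms subject to $\hat h_t\le1$.

To test an interval $\{s,\dots,s'\}$ for slowness, try each form $f$ of $\hat h_s$ and each normalization $v_j=1$, and solve the linear system $v\in V$, $\hat h_{s'}(v)\le2f(v)$. If $\hat h_s(v)>0$, a form attaining it, divided by its value, serves as $\varphi$. Otherwise the $j$th coordinate does.

All these linear programs have at most four variables, so they take a number of operations linear in the number of constraints [18]. The recursion has depth four, each call makes $O(n\ell)$ further calls, and the remaining work in each call is polynomial. ∎
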